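# Completeness of Small Structured Matrix Products via Gate Teleportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much structure can save in matrix multiplication when cost is measured by the points of Strassen's asymptotic spectrum. Over an algebraically closed field of any characteristic, we show that the smallest structured products decide whether the natural entropy bounds are attained. First, a spectral point that attains the entropy lower bound on the $2\times2$ triangular matrix–vector product attains it on every zero pattern. Any other spectral point exceeds it on every nontrivial pattern, meaning one that is not a direct sum of dense blocks. Second, a spectral point takes the value $3$ on the cross product if and only if it is bounded by a support functional on all tensors, and it then equals that functional on tight tensors. Consequently, over every field, the asymptotic rank conjecture for all tensors is equivalent to its instance for this single $3\times3\times3$ tensor. Third, if one nontrivial pattern is asymptotically equivalent to a direct sum of dense matrix–vector products, then $\omega<2.174$ and the dual exponent satisfies $\alpha>0.569$.

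## 1. Introduction

A matrix product with a triangular, symmetric or skew-symmetric factor has the same exponent $\omega$ as a general product, so structure can save only a constant factor. Khoruzhii, Gelß and Pokutta [1] searched for such savings across fifteen formats. They report, for example, the factor $22/37$ for a triangular matrix times a general one, and a scheme of rank $14$ for three cross products with a common vector. Their factors are measured against the exponent $\log_27$. Since $\omega$ is smaller, the best possible factor on that scale is zero. To ask how much structure can save at best, one has to work at the true exponent.

Strassen's asymptotic spectrum [2] makes this possible. Its points are the additive and multiplicative cost measures on tensors, and their maximum is the asymptotic rank. The current bounds $\omega\le9/4$ and $\alpha\ge1/2$ were proved in this framework [3–5]. The known spectral points are the support functionals, which are defined by entropies [6–8]. If there were no others, every $d\times d\times d$ tensor would have asymptotic rank at most $d$. Strassen conjectured this rank bound for tight tensors [9]. The version for all tensors is called the extended asymptotic rank conjecture.

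Three lines of earlier work are closest to ours. Schönhage [10] extracted dense products from powers of a product with a pattern of zeros, and Li [11] gives a general form of that theorem. These results reduce dense products to structured ones, and they leave open whether the reduction can be reversed. Coppersmith and Winograd [12] showed that minimal asymptotic rank of one $3\times3\times3$ tensor would imply $\omega=2$. For the full conjectures, Kaski and Michałek [13] constructed infinite universal sequences of tensors and raised the question of individual universal tensors. Finally, Alman, Li and Pratt [14] proved that the support functionals on the boundary of their parameter triangle are determined by their values on dense products. Their theorem does not cover the interior.

We prove that single small structured products are complete for these questions. Statements about spectral points are over an algebraically closed field.

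- At each spectral point, the entropy lower bound for zero patterns is attained either by all patterns or by no nontrivial pattern. The $2\times2$ triangular pattern therefore decides which case holds. In the first case we also obtain an upper bound for every tensor (Theorem 1).
- The support functionals, including the interior ones, are characterized on tight tensors by one equation: the value on the cross product is $3$. The same equation bounds the spectral point by a support functional on all tensors (Theorem 2). Hence Strassen's conjecture, the extended conjecture, and the statement that the cross product has asymptotic rank $3$ are equivalent (Corollary 3).
- If one nontrivial pattern is asymptotically equivalent to a direct sum of dense matrix–vector products, then $\omega<2.174$ and $\alpha>0.569$. So no such equivalence exists if either of the current bounds is optimal (Theorem 4).

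We do not determine the optimal constants, and we do not improve $\omega$. A lower bound excluding $\alpha>1/2$ has recently been claimed; see the introduction of [15]. We have not checked it and do not use it. Over any field where it holds, the three equivalent conjectures are false, and Theorem 4 excludes the equivalence with dense products outright. Theorems 1 and 2 describe individual spectral points and apply in either case.

Our basic tool is the separation lemma from the proof of $\omega\le9/4$ [3, 11, 16]. We combine it with two ideas from other fields. One is the completeness of the $2\times2$ triangular pattern for secure two-party computation [17], together with the use of monotones in that subject [18]. The other is gate teleportation from quantum computing [19].

Section 2 recalls the spectrum, and Section 3 introduces the structured products and their entropy bound. Section 4 states three operations on tensors, which are justified in the Appendix. Section 5 contains the reductions. Section 6 proves the main results, and Section 7 lists what remains open.

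## 2. Algorithms and Spectral Points

The field $\mathbb F$ is algebraically closed unless stated otherwise, and logarithms are binary. A tensor is a trilinear form $T=\sum t_{xyz}\,a_xb_yc_z$. Its three groups of variables are legs 1, 2 and 3. We write $S\le T$ if $S$ arises from $T$ by linear substitutions within each leg. The rank $R(T)$ is the least $r$ with $T\le\langle r\rangle=\sum_{x=1}^ra_xb_xc_x$. The asymptotic rank is $\widetilde R(T)=\lim R(T^{\otimes N})^{1/N}$.

A *spectral point* is a map $\phi$ from tensors to nonnegative reals that is monotone under $\le$, additive under $\oplus$, multiplicative under $\otimes$, and satisfies $\phi(\langle1\rangle)=1$. Strassen [2] proved that the spectral points form a compact set under pointwise convergence, that $\widetilde R(T)=\max_\phi\phi(T)$, and that $\widetilde R$ is unchanged by field extension. Permuting the legs turns a spectral point into another one.

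On matrix multiplication $\langle l,m,n\rangle=\sum_{i\le l,\,j\le m,\,k\le n}a_{ij}b_{jk}c_{ki}$, every spectral point has the form
$$\phi(\langle l,m,n\rangle)=l^{p_2}m^{p_3}n^{p_1},$$
with $0\le p_s\le1$ and $p_1+p_2+p_3\ge2$ [2]. Thus $p_s$ belongs to the index that is absent from leg $s$. We put
$$q_s=1-p_s,\qquad \lambda=p_1+p_2+p_3-2,\qquad \theta_s=q_s+\lambda .$$
For example, $\theta_1=p_2+p_3-1=1-q_2-q_3$. All these numbers lie in $[0,1]$. We have $\omega=2+\max_\phi\lambda$. The dual exponent $\alpha$ is the largest $\kappa$ such that $\kappa p_1+p_2+p_3\le2$ for all $\phi$.

A tensor is *tight* if, in suitable coordinates, there are injective integer labelings $X,Y,Z$ of its three index sets with $X(x)+Y(y)+Z(z)=0$ on its support. Matrix multiplication is tight, and tensor products of tight tensors are tight. For a probability vector $q$, the *support functional* is
$$\zeta^q(T)=\min_{\text{bases}}\ \max_P\ 2^{\,q_1H(x)+q_2H(y)+q_3H(z)},$$
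where $(x,y,z)$ has a distribution $P$ on the support of $T$. We use two results of Strassen [6].

- The functional $\zeta^q$ is monotone, additive and submultiplicative, and $\zeta^q(\langle l,m,n\rangle)=(lm)^{q_1}(mn)^{q_2}(nl)^{q_3}$.
- For a distribution on a tight support of $T$, the asymptotic subrank of $T$, and hence every $\phi(T)$, is at least $2^{\min\{H(x),H(y),H(z)\}}$.

We also need four elementary facts.

**(F1) Sums.** We have $\phi(S+T)\le\phi(S)+\phi(T)$, because $S+T\le S\oplus T$.

**(F2) Interpolation** (cf. [13, 20]). Let $T(t)$ depend polynomially on $t$. If $\phi(T(t))\le v$ for infinitely many $t$, then this holds for all $t$. Indeed, $T(t)^{\otimes N}$ has degree $O(N)$ in $t$, so it is a linear combination of $O(N)$ tensors of value at most $v^N$. Apply (F1) and take $N$-th roots.

**(F3) Degeneration.** Give the variables integer weights so that every term has nonnegative total weight. Deleting the terms of positive weight does not increase $\phi$. This is (F2) at $t=0$, after multiplying each variable by $t$ to the power of its weight.

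**(F4) Covering.** Let a finite group act transitively on a set $E$, and let $E'\subseteq E$ be nonempty. Then at most $1+(|E|/|E'|)\ln|E|$ translates of $E'$ cover $E$. This follows from the union bound for random translates.

## 3. Structured Matrix Multiplication

A *pattern* is a nonempty finite set $G$ of cells $(i,j)$, the positions where a matrix may be nonzero. Its matrix–vector product is
$$T_G=\sum_{(i,j)\in G}a_{ij}b_jc_i .$$
Every cell has its own variable, so $G'\subseteq G$ implies $T_{G'}\le T_G$. We call $G$ *nontrivial* if some two rows and two columns meet in exactly three cells of $G$. Equivalently, $G$ is not a direct sum of dense blocks. The smallest example is $\Delta_2$, where $\Delta_n=\{(i,j):1\le i\le j\le n\}$.

The symmetric and skew-symmetric matrix–vector products are
$$\Sigma_n=\sum_ia_{ii}b_ic_i+\sum_{i<j}a_{ij}(b_jc_i+b_ic_j),\qquad \Lambda_n=\sum_{i<j}a_{ij}(b_jc_i-b_ic_j).$$
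Both are tight, with labels $-2^i-2^j$, $2^j$ and $2^i$. The corresponding formats of [1] are
$$\mathtt{ug}_n=T_{\Delta_n}\otimes\langle1,1,n\rangle,\qquad \mathtt{sg}_n=\Sigma_n\otimes\langle1,1,n\rangle,\qquad \mathtt{kg}_n=\Lambda_n\otimes\langle1,1,n\rangle .$$
The *cross product* is $U=\Lambda_3$. If each $a_{ij}$ is named by its missing index, the support of $U$ consists of the six permutations of $(1,2,3)$.

Fix a spectral point $\phi$. For a distribution $P$ on cells, put
$$\begin{aligned}h(P)&=I(i;j)+p_2H(i\mid j)+p_3H(j\mid i)\\&=H(i,j)-q_2H(i\mid j)-q_3H(j\mid i)\\&=\theta_1H(i,j)+q_2H(j)+q_3H(i).\end{aligned}\tag{1}$$
The first line is the logarithmic cost of $2^{I(i;j)}$ independent dense blocks of size $2^{H(i\mid j)}\times2^{H(j\mid i)}$. The *entropy bound* of a pattern is $\sigma(G)=\max_P2^{h(P)}$, over distributions on $G$. It depends on $\phi$ only through $p_2$ and $p_3$.

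To compare $\phi(T_G)$ with $\sigma(G)$, let $P$ be rational, and let $N$ run over the multiples of its denominator. Let $G_{P,N}$ be the pattern of all pairs of length-$N$ words with joint type $P$. Define
$$f(P)=\lim_N\tfrac1N\log\phi(T_{G_{P,N}}),\qquad \delta(P)=f(P)-h(P).$$
Concatenating words shows that the limit exists and is a supremum. It also shows that $f\ge0$ is concave under rational mixtures. The power $T_G^{\otimes N}$ restricts to each of its polynomially many type tensors and is their sum. Hence
$$\log\phi(T_G)=\sup\{f(P):P\text{ rational on }G\}.\tag{2}$$

We call $\delta(P)$ the *excess* of $P$. Let $D$ be the uniform distribution on the three cells of $\Delta_2$. We call $\phi$ **exact** if $\delta(D)=0$.

## 4. Three Operations on Tensors

The following lemmas hold for every spectral point and with the legs permuted in any way. The first is the separation lemma of [3, 11, 16], in a form that allows the blocks to overlap only partially.

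**Lemma 1 (separation).** *Let $T=\sum_uT_u$. Suppose that each variable of legs 2 and 3 occurs in at most one block $T_u$, and each variable of leg 1 in at most $m$ blocks. Then*
$$\sum_u\phi(T_u)\le m^{q_1}\phi(T).$$

In particular, let nonzero $T_0$ and $T_1$ share variables only on leg $s$. Keep the $\binom N{\mu N}$ blocks of $(T_0+T_1)^{\otimes N}$ with $\mu N$ factors $T_1$. For rational $\mu$, Lemma 1 gives
$$\log\phi(T_0+T_1)\ge p_sH_2(\mu)+(1-\mu)\log\phi(T_0)+\mu\log\phi(T_1),\tag{3}$$
where $H_2$ is the binary entropy.

The second lemma is a simple case of Strassen's laser method [21].

**Lemma 2 (cyclic blocks).** *Let the variables of $T$ carry labels in $\mathbb Z_L$ whose sum is zero in every term. Suppose that, for every label triple with sum zero, the block of terms with those labels has value at least $v$. Then $\phi(T)\ge Lv/2$.*

The third lemma removes an auxiliary index. Let $\tau$ be an integer function on the indices of leg 1. For a finite subset $E$ of $\mathbb Z$ or of $\mathbb Z_L$, put
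$$T[E]=\sum_{r\in E}\ \sum_{x,y,z}t_{xyz}\;a_{x,r}\;b_{y,\,r+\tau(x)}\;c_{z,r}.$$
For $\tau=0$ this is a direct sum of $|E|$ copies of $T$.

**Lemma 3 (erasure).**

*(a) If $L\ne0$ in $\mathbb F$, then $\phi(T[\mathbb Z_L])\ge\frac L2\phi(T)$.*

*(b) If $\tau$ takes values in $\{0,1\}$ and $E=\{0,\dots,n-1\}\subset\mathbb Z$, then $\phi(T[E])\ge n\,\phi(T)$.*

## 5. Identifying Complete Products

The reductions go from $\Delta_2$ to all patterns, from bidiagonal patterns to matrix multiplication with arbitrary coefficients, and from there to all tensors. A final lemma connects symmetric and skew-symmetric products to patterns.

### From one pattern to all patterns

The excess behaves like a monotone for two parties who hold $i$ and $j$ and make public announcements.

**Lemma 4.** *For rational distributions the following hold.*

*(a) $\delta(P)\ge0$. In particular, $\phi(T_G)\ge\sigma(G)$ for every pattern.*

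*(b) $\delta(P\times P')\le\delta(P)+\delta(P')$.*

*(c) Let $P'(i,j)=u(i)v(j)P(i,j)/Z$, where $u,v$ take rational values in $[0,1]$ and $Z>0$ is the normalizing constant. Then $Z\,\delta(P')\le\delta(P)$.*

*Proof.* Let $e$ be a function of the row $i$, and let $P_e$ be the conditional distribution given its value. Split $T_{G_{P,N}}$ according to the word of values of $e$. This word is determined by each variable of legs 1 and 3. There are $2^{NH(e)-o(N)}$ blocks, and each variable of leg 2 occurs in at most $2^{NH(e\mid j)}$ of them. Every block is isomorphic to $\bigotimes_eT_{G_{P_e,\,N\Pr[e]}}$. Lemma 1 gives
$$f(P)\ge H(e)-q_2H(e\mid j)+\sum_e\Pr[e]\,f(P_e).$$
By the chain rule and the second line of (1), the same relation holds for $h$ with equality. Therefore
$$\delta(P)\ge\sum_e\Pr[e]\,\delta(P_e).\tag{4}$$
The same holds for functions of the column.

For (a), apply (4) with $e=i$ and then with $e=j$. This leaves point masses, whose excess is zero. The bound on $\phi(T_G)$ follows from (2) and the continuity of $h$.

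For (b), note that $G_{P\times P',N}$ is contained in the product of $G_{P,N}$ and $G_{P',N}$, and that $h$ is additive.

For (c), append to the row a random bit $e$ with $\Pr[e=1\mid i,j]=u(i)$, and call the resulting distribution $P^+$. Each row of $G_{P,N}$ has at most $l=\lfloor2^{NH(e\mid i)}\rfloor$ extensions, so
$$T_{G_{P^+,N}}\le T_{G_{P,N}}\otimes\langle l,1,1\rangle .$$
Thus $f(P^+)\le f(P)+p_2H(e\mid i)$, while $h(P^+)=h(P)+p_2H(e\mid i)$. Hence $\delta(P^+)\le\delta(P)$. Apply (4) to $P^+$ and drop the term $e=0$, using (a). This proves (c) for $v=1$. Repeat the argument for the columns. ∎

We call the passage from $P$ to $P'$ in (c) *filtering*. Zero excess is preserved by products and by filtering.

**Proposition 5.**

*(a) Suppose that $\delta(P)=0$ and that some rows $i,i'$ and columns $j,j'$ satisfy $P(i,j')>0$ and $P(i,j)P(i',j')>P(i,j')P(i',j)$. Then $\phi$ is exact.*

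*(b) If $\phi(T_G)=\sigma(G)$ for one nontrivial pattern, then $\phi$ is exact.*

*(c) If $\phi$ is exact, then $\phi(T_G)=\sigma(G)$ for every pattern.*

*Proof.* (a) Filter the $k$-th power of $P$ to the constant words in $i,i'$ and in $j,j'$. Rescale these two rows and two columns so that the cells $(i,j)$, $(i,j')$, $(i',j')$ have equal mass. Rescaling preserves the cross ratio, so the fourth cell has relative mass $\rho^k$, where
$$\rho=\frac{P(i,j')P(i',j)}{P(i,j)P(i',j')}<1 .$$
The result $D_k$ has zero excess. It is a mixture of $D$ with a point mass of weight $\varepsilon_k\to0$. By concavity,
$$(1-\varepsilon_k)f(D)\le f(D_k)=h(D_k)\longrightarrow h(D).$$
So $\delta(D)=0$.

(b) Suppose first that $\theta_1=0$, so that $q_2=p_3$ and $q_3=p_2$. Bounding $G_{D,N}$ by the dense pattern on its rows and columns gives $f(D)\le p_2H(i)+p_3H(j)=h(D)$.

Now let $\theta_1>0$, and let $P^*$ maximize $h$ on $G$. Then $P^*$ is positive on every cell. Otherwise, mixing in mass $\varepsilon$ on an empty cell would raise $H(i,j)$ by $\varepsilon\log(1/\varepsilon)-O(\varepsilon)$ and lower $H(i)$ and $H(j)$ by at most $O(\varepsilon)$.

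Choose rational $P_m\to P^*$ on $G$. By (2) and the hypothesis,
$$\delta(P_m)\le\log\sigma(G)-h(P_m)\longrightarrow0 .$$
Since $G$ is nontrivial, $P_m$ can be filtered to $D$. The three cells involved have masses bounded away from zero, so the normalizing constants can be kept bounded away from zero. Lemma 4(c) gives $\delta(D)=0$.

(c) Write $\Delta_2$ as the relation $\le$ on $\{0,1\}$. Every pattern $G'$ is obtained from a power of $\Delta_2$ by selecting rows and columns. To see this, represent row $i$ by $(\mathbf e_i,0)$ and column $j$ by $(\mathbf v_j,\mathbf e_j)$. Here $\mathbf e_i,\mathbf e_j$ are unit vectors, and $\mathbf v_j$ indicates the rows that have a cell in column $j$. The first vector is coordinatewise at most the second exactly when $(i,j)\in G'$. By Lemma 4, the uniform distribution $Q$ on any pattern $G'$ has zero excess.

Take $G'=G_{P,N}$. Permutations of the $N$ positions act transitively on its cells. The $M$-th power of this group therefore acts transitively on the cells of the $M$-th power of $G'$. The type class $G_{Q,M}$ contains at least a fraction $(M+1)^{-|G'|}$ of those cells. By (F4) and (F1),
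$$\phi(T_{G'})^M\le M^{O(1)}\,\phi(T_{G_{Q,M}}).$$
Hence $\log\phi(T_{G'})\le f(Q)=h(Q)$.

The pattern $G'$ has at most $2^{NH(i,j)}$ cells, $2^{NH(j)}$ columns and $2^{NH(i)}$ rows, with entropies taken under $P$. The third line of (1) gives $h(Q)\le Nh(P)$. Thus $f(P)\le h(P)$ for every rational $P$, and (2) finishes the proof. ∎

### From patterns to arbitrary coefficients

A *weighted* $\langle l,m,n\rangle$ is a tensor $\sum w_{ijk}\,a_{ij}b_{jk}c_{ki}$ with arbitrary coefficients, possibly zero. We start with $2\times2$ multiplication with one coefficient changed:
$$M_t=\sum_{u,v,w\in\{0,1\}}t^{uvw}\,a_{uv}b_{vw}c_{wu},\qquad t\ne0 .$$

**Lemma 6.** *If $\phi$ is exact, then $\phi(M_t)\le2^{p_1+p_2+p_3}$.*

*Proof.* Take $\tau(u,v)=uv$ and $E=\{0,\dots,n-1\}$, so that
$$M_t[E]=\sum_{r\in E}\sum_{u,v,w}t^{uvw}\,a_{uv,r}\,b_{vw,\,r+uv}\,c_{wu,r}.$$
Multiply $b_{vw,r'}$ by $t^{-wr'}$ and $c_{wu,r}$ by $t^{wr}$. All coefficients become $1$. Hence $M_t[E]\cong T_B\otimes\langle1,1,2\rangle$, where $B$ has the cells $\big((u,r),(v,r+uv)\big)$.

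This is a bidiagonal pattern with $4n$ cells, $2n$ rows and $2n+1$ columns. By (1), $\sigma(B)\le(2n+1)2^{\theta_1}$. Lemma 3(b) and Proposition 5(c) give
$$n\,\phi(M_t)\le(2n+1)\,2^{\theta_1+p_1}.$$
Let $n\to\infty$ and use $1+\theta_1=p_2+p_3$. ∎

The next step is the analogue of gate teleportation. One copy of $M_t$ changes one coefficient of another tensor, and separation recovers the cost of that copy.

**Proposition 7.** *If $\phi$ is exact, then every weighted $\langle l,m,n\rangle$ has value at most $\phi(\langle l,m,n\rangle)$.*

*Proof.* Let $W$ be a weighted $\langle l,m,n\rangle$, and fix a position $(i_0,j_0,k_0)$. Let $W(t)$ be $W$ with that coefficient multiplied by $t$. It suffices to prove $\phi(W(t))\le\phi(W)$ for all $t$. We can then start from $\langle l,m,n\rangle$ and set the coefficients one at a time.

Let $t\ne0$, and let $\bar u,\bar v,\bar w$ be the indicators of $i=i_0$, $j=j_0$, $k=k_0$. The tensor $W\otimes M_t$ has indices $(i,u)$, $(j,v)$, $(k,w)$. Consider the bits
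$$e_1=u\oplus\bar u,\qquad e_2=v\oplus\bar v,\qquad e_3=w\oplus\bar w .$$
Each bit is determined by the variables of two legs. Split successively by these bits and apply Lemma 1 with $m=2$ each time. With Lemma 6, the eight blocks $W_e$ satisfy
$$\sum_{e\in\{0,1\}^3}\phi(W_e)\le2^{q_1+q_2+q_3}\,\phi(W)\,\phi(M_t)\le8\,\phi(W).$$

In $W_e$ we have $u=e_1+(-1)^{e_1}\bar u$, and likewise for $v$ and $w$. Therefore
$$uvw=(-1)^{e_1+e_2+e_3}\,\bar u\bar v\bar w+\text{terms that each involve at most two of }i,j,k .$$
The powers of $t$ from the latter terms can be absorbed by rescaling variables. So four blocks are isomorphic to $W(t)$ and four to $W(1/t)$. This gives
$$\phi(W(t))+\phi(W(1/t))\le2\,\phi(W).$$
Thus $\phi(W(t))\le\phi(W)$ for infinitely many $t$, and by (F2) for all $t$. ∎

### From arbitrary coefficients to all tensors

**Proposition 8.** *If $\phi$ is exact, then every tensor of format $d_1\times d_2\times d_3$ satisfies $\phi(T)\le d_1^{\theta_1}d_2^{\theta_2}d_3^{\theta_3}$.*

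*Proof.* Assume first that each $d_s$ is nonzero in $\mathbb F$, and index leg $s$ by $\mathbb Z_{d_s}$. Form $T[\mathbb Z_{d_1}]$ with $\tau=x$. Then apply the two cyclic rotations of this construction, with $\tau=y$ and $\tau=z$. The result is
$$\widehat T=\sum_{r_1,r_2,r_3}\ \sum_{x,y,z}t_{xyz}\;a_{x,\,r_1,\,r_2,\,r_3+z}\;b_{y,\,r_1+x,\,r_2,\,r_3}\;c_{z,\,r_1,\,r_2+y,\,r_3}.$$
Three applications of Lemma 3(a) give $\phi(\widehat T)\ge\frac18d_1d_2d_3\,\phi(T)$.

Now put
$$i=(r_1,\ r_3+z),\qquad j=(r_1+x,\ r_2),\qquad k=(r_2+y,\ r_3).$$
The indices of $a$, $b$, $c$ correspond bijectively to $(i,j)$, $(j,k)$, $(k,i)$. The six summation variables correspond bijectively to $(i,j,k)$. So $\widehat T$ is a weighted $\langle d_1d_3,\,d_1d_2,\,d_2d_3\rangle$. Proposition 7 gives $\phi(\widehat T)\le\prod_sd_s^{1+\theta_s}$, and hence $\phi(T)\le8\prod_sd_s^{\theta_s}$.

In general, replace $d_s$ by $d_s+1\le2d_s$ where necessary. This gives the bound with the constant $64$ for every tensor. Apply it to $T^{\otimes N}$ and take $N$-th roots. ∎

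### From tight tensors to patterns

**Lemma 9.** *Let $\lambda=0$, and let $T$ be tight in the given coordinates. Let $P$ be a rational distribution on its support which, conditional on $x$, is uniform on the terms containing $a_x$. Let $\bar P$ be the distribution of the cell with row $z$ and column $y$. Then*
$$\log\phi(T)\ge q_1H(x)+q_2H(y)+q_3H(z)+\delta(\bar P).$$

*Proof.* In a tight support, any two indices determine the third. Let $T_N$ be $T^{\otimes N}$ with leg 1 restricted to the words whose type is the distribution of $x$. Each remaining variable of leg 1 occurs in exactly $m=2^{NH(y,z\mid x)}$ terms.

Let $X,Y,Z$ be tight labelings of $T_N$, and choose $L$ so large that $Z$ is injective modulo $L$. Label the variables of $T_N\otimes\langle L,L,L\rangle$ by
$$X-i+j,\qquad Y-j+k,\qquad Z-k+i\pmod L .$$
The labels in each term sum to zero. Once a label triple with sum zero is fixed, a term of $T_N$ and a value of $k$ determine $i$ and $j$. Every block is therefore isomorphic to
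$$\sum_{k\in\mathbb Z_L}\ \sum_{\mathbf x,\mathbf y,\mathbf z}t_{\mathbf{xyz}}\;a_{\mathbf x,\,k-Z(\mathbf z)}\;b_{\mathbf y,k}\;c_{\mathbf z,k},$$
where the inner sum runs over the terms of $T_N$.

Split this block according to $k$. Each variable of leg 1 occurs for at most $m$ values of $k$. For fixed $k$, distinct terms have distinct variables on leg 1 and distinct cells $(\mathbf z,\mathbf y)$. After rescaling, they form the tensor of a pattern containing $G_{\bar P,N}$. Lemmas 1 and 2, with $\phi(\langle L,L,L\rangle)=L^2$, give
$$\phi(T)^NL^2\ \ge\ \frac L2\cdot L\,m^{-q_1}\,\phi(T_{G_{\bar P,N}}).$$
Thus $\log\phi(T)\ge f(\bar P)-q_1H(y,z\mid x)$. Finally, $\theta_1=q_1$ and $H(y,z)-H(y,z\mid x)=H(x)$. The third line of (1) now gives the claim. ∎

## 6. Results

Our first result is a dichotomy at each spectral point.

**Theorem 1.** *Over an algebraically closed field, every spectral point $\phi$ satisfies exactly one of the following.*

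*(A) $\phi(T_G)>\sigma(G)$ for every nontrivial pattern $G$.*

*(B) $\phi(T_G)=\sigma(G)$ for every pattern $G$. Moreover, every weighted $\langle l,m,n\rangle$ has value at most $\phi(\langle l,m,n\rangle)$, and every tensor of format $d_1\times d_2\times d_3$ has value at most $d_1^{\theta_1}d_2^{\theta_2}d_3^{\theta_3}$.*

*Proof.* If $\phi$ is not exact, Lemma 4(a) and Proposition 5(b) give (A). If it is exact, Propositions 5(c), 7 and 8 give (B). ∎

When $\lambda=0$, the vector $q=(q_1,q_2,q_3)$ is a probability vector, and $\phi$ agrees with $\zeta^q$ on dense products. One structured product then suffices to extend this agreement to all tight tensors.

**Theorem 2.** *Over an algebraically closed field, every spectral point satisfies $\phi(U)\ge3$, and the following are equivalent.*

*(i) $\phi(U)=3$.*

*(ii) $\lambda=0$, and $\phi$ agrees with $\zeta^q$ on at least one of the tensors $\mathtt{ug}_n$ $(n\ge2)$, $\mathtt{sg}_n$ $(n\ge2)$, $\mathtt{kg}_n$ $(n\ge3)$.*

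*(iii) $\lambda=0$, and $\phi(T)\le\zeta^q(T)$ for every tensor $T$, with equality for every tight tensor.*

*Proof.* Partition each leg of $U$ into $\{1\}$ and $\{2,3\}$. The nonzero blocks are $\langle1,1,2\rangle$, $\langle2,1,1\rangle$ and $\langle1,2,1\rangle$, arranged as in the small Coppersmith–Winograd tensor. The construction of [12, §6] uses only this arrangement. It restricts $U^{\otimes3N}$ to a direct sum of $(27/4)^{N-o(N)}$ copies of $\langle2^N,2^N,2^N\rangle$. Hence
$$\phi(U)\ge3\cdot2^{\lambda/3}\ge3.\tag{5}$$
We show that each of (i) and (ii) forces $\lambda=0$ and exactness, and that these two properties give (iii).

*Assume (i).* Then $\lambda=0$ by (5). Lemma 9, applied to the uniform distribution on the support of $U$, gives $\delta(\bar P)=0$. Here $\bar P$ is uniform on the off-diagonal cells of a $3\times3$ matrix. Proposition 5(a) applies with $(i,i')=(1,2)$ and $(j,j')=(2,3)$.

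*Assume (ii).* The definition of $\zeta^q$ gives $\zeta^q(\mathtt{ug}_n)\le\sigma(\Delta_n)\,n^{p_1}$. Agreement on $\mathtt{ug}_n$ therefore implies $\phi(T_{\Delta_n})=\sigma(\Delta_n)$, and Proposition 5(b) applies.

In the other two cases, let $T$ be $\Sigma_n$ or $\Lambda_n$, and let $d$ be the dimension of its first leg. Agreement implies $\phi(T)\le d^{q_1}n^{q_2+q_3}$. Choose $x$ uniformly, and then choose uniformly a term containing $a_x$. All three marginals are uniform, so Lemma 9 gives $\delta(\bar P)=0$. For $\Lambda_n$, conclude as for $U$. For $\Sigma_n$, the diagonal cells have twice the mass of the others. Proposition 5(a) then applies with $(i,i')=(j,j')=(1,2)$.

*Now let $\phi$ be exact with $\lambda=0$.* Then $\theta_s=q_s$. Write $T$ in arbitrary bases, and split $T^{\otimes N}$ according to the types of its three indices. There are polynomially many blocks. Each nonzero block has dimensions at most $2^{NH(x)},2^{NH(y)},2^{NH(z)}$ for some distribution on the support of $T$. Proposition 8 and (F1) give
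$$\phi(T)\le\max_P2^{\,q_1H(x)+q_2H(y)+q_3H(z)}.$$
Minimizing over bases yields $\phi(T)\le\zeta^q(T)$.

If $T$ is tight, take any distribution on a tight support, and put
$$n=\lceil2^{NH(x)}\rceil,\qquad l=\lceil2^{NH(y)}\rceil,\qquad m=\lceil2^{NH(z)}\rceil .$$
The tight tensor $T^{\otimes N}\otimes\langle l,m,n\rangle$ carries a distribution whose three marginal entropies are all at least $N\big(H(x)+H(y)+H(z)\big)$. Strassen's subrank bound gives
$$\phi(T)^N\,l^{p_2}m^{p_3}n^{p_1}\ge2^{N(H(x)+H(y)+H(z))}.$$
So $\log\phi(T)\ge q_1H(x)+q_2H(y)+q_3H(z)$. Maximizing over the distribution gives $\phi(T)\ge\zeta^q(T)$, which proves (iii).

Finally, (iii) implies (i) by (5) and $\zeta^q(U)\le3$. It implies (ii) because the listed tensors are tight. ∎

The argument for (i) uses only the support of $U$. It applies equally to the small Coppersmith–Winograd tensor in the form $\sum_{\{x,y,z\}=\{1,2,3\}}a_xb_yc_z$.

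**Corollary 3.** *Over an algebraically closed field, for every $d\times d\times d$ tensor $T$ and every $\eta>0$, there is a constant $C$ such that*
$$\phi(T)\le(1+\eta)\,d\,\big(\phi(U)/3\big)^C\quad\text{for all spectral points }\phi.\tag{6}$$
*Over every field, the following are equivalent.*

1. *The cross product has asymptotic rank $3$.*
2. *For all $d$, every tight $d\times d\times d$ tensor has asymptotic rank at most $d$.*
3. *For all $d$, every $d\times d\times d$ tensor has asymptotic rank at most $d$.*

*Proof.* The spectral points with $\phi(T)\ge(1+\eta)d$ form a compact set. By Theorem 2, $\phi(U)>3$ on this set, so $\phi(U)/3$ is bounded away from $1$ there. Since $\phi(T)\le d^2$, a large $C$ gives (6) on this set. Elsewhere (6) follows from $\phi(U)\ge3$.

If $\widetilde R(U)=3$, then (6) gives $\widetilde R(T)\le d$ over the algebraic closure, and hence over the original field. Statement 3 implies statement 2, which implies statement 1 because $U$ is tight. ∎

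We now ask whether a structured product can be replaced by dense ones without loss. Call $G$ *equivalent to dense products* if there are direct sums $S_N$ of tensors $\langle l,m,1\rangle$ and integers $r_N=2^{o(N)}$ such that
$$T_G^{\otimes N}\le\langle r_N\rangle\otimes S_N\qquad\text{and}\qquad S_N\le\langle r_N\rangle\otimes T_G^{\otimes N}.$$

**Theorem 4.** *The following hold over every field.*

*(a) If one nontrivial pattern is equivalent to dense products, then*
$$\omega\le\frac{3\log(3/2)}{\log(7/4)}<2.174,\qquad \alpha\ge\frac1{3\log(3/2)}>0.569,$$
*and every $d\times d\times d$ tensor has asymptotic rank at most $d^{2\omega-3}$.*

*(b) If $\omega\ge2.174$, then for every nontrivial pattern $G$ and every $n\ge1$,*
$$\log\widetilde R\big(T_G\otimes\langle1,1,n\rangle\big)>\max_{P\text{ on }G}\Big[I(i;j)+\frac\omega3\big(H(i\mid j)+H(j\mid i)+\log n\big)\Big].$$

*Proof.* We may pass to the algebraic closure. We first derive a constraint on exact points from the off-diagonal $3\times3$ pattern $O$, for which $\sigma(O)=3\cdot2^{\theta_1}$.

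In $T_O$, substitute $c_1=c_0-e_2$, $c_2=c_0+e_1$, $c_3=c_0$. On leg 1 use the column sums $s_j=\sum_{i\ne j}a_{ij}$ together with $g_1=a_{21}$, $g_2=-a_{12}$, $g_3=a_{13}$. Then
$$T_O=c_0\sum_{j=1}^3s_jb_j+K+s_3b_3e_1,\qquad K=g_1b_1e_1+g_2b_2e_2-g_3b_3(e_1+e_2).$$
Give each $s_j$ weight $1$ and $c_0$ weight $-1$. By (F3) we may delete $s_3b_3e_1$. What remains is $\langle1,3,1\rangle$ and $K$, sharing only leg 2.

The tensor $K$ admits Strassen's degeneration [21]. Substituting $g_k=g_3+g_k'$ and $b_k=b_3+b_k'$ for $k=1,2$ gives
$$K=\sum_{k=1}^2\big(g_3b_k'+g_k'b_3+g_k'b_k'\big)e_k .$$
Give the primed variables weight $1$ and each $e_k$ weight $-1$. This leaves $\langle1,1,2\rangle$ and $\langle2,1,1\rangle$, sharing only leg 3.

Apply (3) first to the two parts of $T_O$ and then to the two parts of $K$. For every exact point and all rational $\mu,\nu\in[0,1]$, we obtain
$$p_2H_2(\mu)+(1-\mu)p_3\log3+\mu\big[p_3H_2(\nu)+\nu p_1+(1-\nu)p_2\big]\le\log3+p_2+p_3-1.\tag{7}$$

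Suppose that all six leg permutations of $\phi$ are exact. Average (7) over them with $\mu=4/7$ and $\nu=1/2$. For $\bar p=(p_1+p_2+p_3)/3$, this gives $\bar p\log7\le\log3+2\bar p-1$, that is,
$$p_1+p_2+p_3\le\frac{3\log(3/2)}{\log(7/4)}.\tag{8}$$
Next average only over the exchange of legs 2 and 3, with $\mu=1/2$ and $\nu=1/3$. For $p=(p_2+p_3)/2$, this gives $p\log6+p_1/6\le\log3+2p-1$, that is,
$$\frac{p_1}{3\log(3/2)}+p_2+p_3\le2.\tag{9}$$

(a) Let $G$ be nontrivial and equivalent to dense products, and let $\phi$ be any spectral point. The vector $q'=(\theta_1,q_2,q_3)$ is a probability vector, and $\zeta^{q'}$ agrees with $\phi$ on every $\langle l,m,1\rangle$. Hence
$$\phi(T_G)^N\le r_N\,\phi(S_N)=r_N\,\zeta^{q'}(S_N)\le r_N^2\,\zeta^{q'}(T_G)^N\le r_N^2\,\sigma(G)^N .$$
By Proposition 5(b), every spectral point is exact. Inequalities (8) and (9) give the bounds on $\omega$ and $\alpha$. The last claim follows from Proposition 8, since $\theta_1+\theta_2+\theta_3=1+2\lambda\le2\omega-3$.

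(b) Choose $\phi$ with $p_1+p_2+p_3=\omega$. It violates (8), so one of its six leg permutations is not exact. Let $P$ attain the maximum in the statement. At each permutation, the logarithm of the value on $T_G\otimes\langle1,1,n\rangle$ is at least $h(P)+p_1\log n$, computed with the parameters of that permutation. By Theorem 1, at least one of these inequalities is strict. Their average gives the claim. ∎

## 7. Discussion

Theorem 1 shows that the entropy bound cannot be attained for triangular matrices alone. A spectral point that attains it there also attains it for every sparse pattern, and it assigns no extra cost to arbitrary coefficients in matrix multiplication. If $\omega=9/4$, Theorem 4(b) shows that $\widetilde R(\mathtt{ug}_n)$ lies strictly above the entropy value for every $n\ge2$. We do not know the size of this gap, and we have not shown that it stays bounded away from zero as $n$ grows.

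Theorem 2 leaves two questions. We do not know whether $\lambda=0$ alone implies its conclusion. If it does, dense products would determine the interior support functionals on tight tensors, as they do on the boundary [14]. Also, for tensors that are not tight we prove only the inequality $\phi\le\zeta^q$. Equality would require a lower bound of the kind that Strassen's subrank theorem supplies in the tight case.

Finally, Corollary 3 gives one tensor that decides the extended conjecture. It does not give a tensor whose exponent equals the worst-case exponent, which is the stronger form of universality raised in [13]. The constant in (6) comes from compactness, and it would be useful to know whether the factor $1+\eta$ can be removed.

## Appendix

### Proof of Lemma 1

We combine the degeneration of [3, 5, 11] with hashing. Put $M=2m$. The polynomial multiplication tensor
$$C=\sum_{g,e=1}^Ma_gb_ec_{g+e}$$
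has rank at most $2M$, by evaluation and interpolation.

Choose a function $\chi$ from the blocks to $\{1,\dots,M\}$. In $T\otimes C$, give the variables $a_{x,g}$, $b_{y,e}$, $c_{z,w}$ the weights
$$g^2,\qquad \chi(u)^2+2\chi(u)e,\qquad -2\chi(u)w,$$
where $u$ is the block containing $y$ or $z$. Since $w=g+e$, a term has weight $(g-\chi(u))^2$. By (F3) we may keep only the terms with $g=\chi(u)$. After renaming $c_{z,\chi(u)+e}$ as $c_{z,e}$, the index $e$ forms a tensor factor $\langle1,1,M\rangle$.

Set to zero every $a_{x,g}$ that still occurs in two or more blocks. This leaves $\langle1,1,M\rangle\otimes\bigoplus_uT_u^\chi$. Here $T_u^\chi$ keeps the variable $a_x$ of $T_u$ exactly when no other block containing $a_x$ has the same value of $\chi$. Therefore
$$\sum_u\phi(T_u^\chi)\le2M^{q_1}\phi(T)\le4m^{q_1}\phi(T).$$

Let $V$ be the number of pairs $(x,u)$ such that $a_x$ occurs in $T_u$. For random $\chi$, each pair is kept with probability greater than $1/2$. So some list of at most $1+\log V$ functions keeps every pair at least once. Assign each pair to one function that keeps it. Then $T_u$ is a sum of restrictions of the tensors $T_u^\chi$, and (F1) gives
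$$\sum_u\phi(T_u)\le4(1+\log V)\,m^{q_1}\phi(T).$$
Apply this to $T^{\otimes N}$, where $m$ and $V$ become $m^N$ and $V^N$, and take $N$-th roots. ∎

### Proof of Lemma 2

Let $n=\lceil L/2\rceil$. On legs 1 and 2, keep only the labels $g_1,g_2\in\{0,\dots,n-1\}$. Since $2n-2<L$, the label on leg 3 determines the integer $w=g_1+g_2$. Assign the weights $2g_1^2$, $2g_2^2$ and $-w^2$, whose sum is $(g_1-g_2)^2$. The blocks of weight zero have labels $(g,g,-2g)$ for $0\le g<n$. They share no variables, so (F3) gives $\phi(T)\ge nv$. ∎

### Proof of Lemma 3

(a) Let $\xi$ be a primitive $L$-th root of unity. Substitute $a_{x,r}=\sum_g\xi^{gr}a'_{x,g}$, and likewise on the other two legs. Summing over $r$ turns $T[\mathbb Z_L]$ into
$$L\sum_{g_1+g_2+g_3=0}\ \sum_{x,y,z}t_{xyz}\,\xi^{g_2\tau(x)}\;a'_{x,g_1}b'_{y,g_2}c'_{z,g_3}.$$
Within one block, the factor $\xi^{g_2\tau(x)}$ can be absorbed on leg 1. Every block is therefore isomorphic to $T$, and Lemma 2 applies.

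(b) In $T[E]^{\otimes N}$, read the $N$ auxiliary indices on each leg as digits in base $n+1$. Since $0\le r+\tau(x)\le n$, no carries occur. Hence
$$T[E]^{\otimes N}\cong T^{\otimes N}[E_N],\qquad \tau_N(x_0,\dots,x_{N-1})=\sum_k\tau(x_k)(n+1)^k,$$
where $E_N$ consists of the $n^N$ numbers whose $N$ digits lie in $E$.

Choose $L\in\{(n+1)^N,(n+1)^N+1\}$ nonzero in $\mathbb F$. All auxiliary indices are below $L$, so we may regard them as elements of $\mathbb Z_L$. By (F4), $\mathbb Z_L$ can be partitioned into at most $1+(L/n^N)\ln L$ sets, each contained in a translate of $E_N$. Each set contributes a restriction of $T[E]^{\otimes N}$ to $T^{\otimes N}[\mathbb Z_L]$. Part (a) and (F1) give
$$\frac L2\,\phi(T)^N\le\Big(1+\frac L{n^N}\ln L\Big)\,\phi(T[E])^N .$$
Divide by $L$, take $N$-th roots, and let $N\to\infty$. ∎
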